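# The Optimal Number of Vertices in the Geometric Approach to the Joint Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**— The geometric approach estimates the joint spectral radius by means of almost invariant polytopes. In this paper we determine how large these polytopes have to be. For irreducible families of $k\ge2$ operators in $\mathbb R^d$, $d\ge 3$, and for every $N\ge d^2$, we find the worst-case error of the best polytope norm with $N$ vertices, up to an absolute constant factor. For pairs and $N\ge e^d$ it is of order $d^{-1}N^{-2/(d-1)}$. One family of rational orthogonal matrices gives the lower bound for all these $N$ at once.

We also show that for pairs, $d\ge3$ and tolerance $\varepsilon\le 1/(4d)$, the least number of vertices with which Protasov's algorithm can be run is $(\Theta(1)/(d\varepsilon))^{(d-1)/2}$ in the worst case. Thus its exponent cannot be improved, although it can do with $d^{d/2}e^{O(d)}$ times fewer vertices than an $\varepsilon$-approximation of a ball. The last section gives a lower bound for the zonotopes used for the $p$-radius, when $p$ is not an even integer.

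## I. INTRODUCTION

The joint spectral radius (JSR) of a family $\mathcal A=\{A_1,\dots,A_k\}$ of linear operators in $\mathbb R^d$ is the largest growth rate of their products:
$$\hat\rho=\lim_{m\to\infty}\max_{i_1,\dots,i_m}\|A_{i_1}\cdots A_{i_m}\|^{1/m}.$$
We consider irreducible families, that is, families without a nontrivial common invariant subspace. All convex bodies and polytopes are symmetric about the origin and have nonempty interior. The set of polytopes with at most $N$ vertices is denoted by $\mathcal P_N$. Put
$$\bar AX=\operatorname{Conv}(A_1X\cup\dots\cup A_kX).$$

Protasov [1], [2] showed that an irreducible family has $\hat\rho>0$ and possesses an invariant body $M$, for which $\bar AM=\hat\rho M$. His geometric algorithm computes $\hat\rho$ with relative error $\varepsilon$ using polytopes with $C_d\,\varepsilon^{-(d-1)/2}$ vertices. We ask how far this number can be reduced.

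*Definition 1:* A polytope $P$ is $\varepsilon$-*extremal* for $\mathcal A$ if $\bar AP\subset e^{\varepsilon}\hat\rho\,P$. The infimum of those $\varepsilon$ for which $\mathcal P_N$ contains such a polytope is denoted by $e_N(\mathcal A)$. The supremum of $e_N(\mathcal A)$ over irreducible families of at most $k$ operators in $\mathbb R^d$ is denoted by $E(d,k,N)$.

So $e_N$ is the logarithmic error of the best upper bound for the JSR given by a polytope norm with $N$ vertices. Throughout the paper $d\ge3$ and
$$\ell=\min\{d,\ln N\},\qquad L=\ln\frac{ed}{\ell},\qquad \Delta=L\,N^{-2/(d-1)}.$$
Except in Section VII, the letters $c,C$ denote positive absolute constants, which may change from line to line. Our main result is that for all $k\ge2$ and $N\ge d^2$
$$c\,\Delta\min\Big\{1,\frac{\ln k}{\ell}\Big\}\ \le\ E(d,k,N)\ \le\ C\,\Delta\min\Big\{1,\frac{\ln k}{\ell}\Big\}.\tag{1}$$

Earlier upper bounds come from approximating the invariant body by a polytope. Strong general approximation theorems are due to Naszódi, Nazarov and Ryabogin [3] and to Barvinok [4], and the latter was applied to the JSR in [5]. In the opposite direction, Ahmadi and Jungers [6] proved that the size of a polytope Lyapunov function of a stable pair is not bounded in terms of the dimension. For one planar operator with nonreal eigenvalues, the best $N$-gon is described by the Karpelevič theorem, see [7]. To our knowledge, the optimality of the exponent $(d-1)/2$ for pairs has not been established in any dimension $d\ge3$.

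This optimality does not follow from the difficulty of approximating a ball, because an $\varepsilon$-extremal polytope need not be $\varepsilon$-close to an invariant body. The factor $\ln k/\ell$ in (1) is gained in exactly this way. For a fixed family of plane rotations even the exponent improves for infinitely many $N$ (Remark 2).

We start with the upper bound in Section II. In Section III we construct a pair of orthogonal matrices that mixes the sphere at a rate independent of $d$. In Section IV we show that such mixing forces polytopes with few vertices to grow. This gives (1) in Section V and the optimal number of vertices for the algorithm in Section VI. Section VII deals with the $p$-radius.

## II. THE UPPER BOUND

We use the theorem of [3] in the following form, obtained by adding the opposite vertices. There is an absolute constant $K\ge1$ such that for every convex body $M$ and every $\eta\in(0,\frac12)$ some polytope $Q$ satisfies
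$$(1-\eta)M\subset Q\subset M,\qquad Q\text{ has at most }(K/\eta)^{(d-1)/2}\text{ vertices}.\tag{2}$$
For coarse approximation we use tensor powers, in the spirit of [4].

*Lemma 1:* Let $N\ge d^2$. For every convex body $M$ there is a polytope $Q$ with at most $Ne^{-\ell/6}$ vertices such that $Q\subset M\subset e^{C\Delta}Q$.

*Proof:* Let $\eta=e^3KN^{-2/(d-1)}$. If $\eta<\frac12$, then (2) gives a polytope with at most $Ne^{-3(d-1)/2}\le Ne^{-\ell}$ vertices and $M\subset e^{2\eta}Q$. This suffices, since $L\ge1$.

If $\eta\ge\frac12$, then $\Delta\ge cL$, and it is enough to achieve $M\subset e^{6L}Q$. Let $1\le t\le d$ be an integer. The tensors $x^{\otimes t}$, $x\in M$, span a space of dimension
$$D=\binom{d+t-1}{t}\le(2ed/t)^t.$$
Choose $x_1,\dots,x_D\in M$ for which the determinant of $x_1^{\otimes t},\dots,x_D^{\otimes t}$ has the largest modulus. By Cramer's rule, every $x^{\otimes t}$ with $x\in M$ is a combination of these tensors with coefficients in $[-1,1]$. Hence $|\langle x,u\rangle|^t\le D\max_j|\langle x_j,u\rangle|^t$ for all $u$. The polytope $Q=\operatorname{Conv}\{\pm x_j\}$ has at most $2D$ vertices, and $Q\subset M\subset D^{1/t}Q$.

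If $\ell\ge20L$, take $t=\lfloor\ell/(20L)\rfloor\ge \ell/(40L)$. Then
$$\ln D^{1/t}\le\ln(80L)+L\le6L,\qquad 2D\le2e^{0.3\ell}\le e^{\ell/2}\le Ne^{-\ell/2}.$$
If $\ell<20L$, take $t=1$. Then $D=d$, and
$$\ln d=L-1+\ln\ell\le3L,\qquad 2d\le d^{5/3}\le N^{5/6}\le Ne^{-\ell/6}.\qquad∎$$

The remaining vertices are spent on spreading the error over several steps. For this we use a truncated form of the construction of Rota and Strang [8].

*Proposition 1:* The upper bound in (1) holds for all $k\ge2$ and $N\ge d^2$.

*Proof:* Normalize so that $\hat\rho=1$. Apply Lemma 1 to an invariant body $M$, and write $M\subset e^\delta Q$ with $\delta=C\Delta$. Put
$$n=1+\Big\lfloor\frac{\ell}{12\ln k}\Big\rfloor,\qquad P=\operatorname{Conv}\bigcup_{j=0}^{n-1}e^{-j\delta/n}\bar A^jQ .$$
Since $1+k+\dots+k^{n-1}\le k^{2(n-1)}\le e^{\ell/6}$, we have $P\in\mathcal P_N$. Moreover, $e^{-\delta}\bar A^nQ\subset e^{-\delta}M\subset Q$, and therefore $e^{-\delta/n}\bar AP\subset P$. Thus
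$$e_N(\mathcal A)\le\delta/n\le\delta\min\{1,12\ln k/\ell\}.\qquad∎$$

## III. A MIXING PAIR OF OPERATORS

Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $L^2_0$ be the space of functions in $L^2(\sigma)$ with zero mean. An orthogonal matrix $g$ acts on functions by $gf(u)=f(g^{-1}u)$. For a finite list $\mathcal B$ of orthogonal matrices, let $W_{\mathcal B}f$ be the mean of the functions $Bf$, $B\in\mathcal B$. Let $\gamma(\mathcal B)$ be the norm of $W_{\mathcal B}$ on $L^2_0$. We write $\mathcal B^n$ for the list of all products of length $n$, with repetitions, so that $W_{\mathcal B^n}=W_{\mathcal B}^n$.

We need a pair $\mathcal R$ for which $\gamma(\mathcal R^n)$ decays exponentially, uniformly in $d$. In each fixed dimension, finite sets with a spectral gap are known from the work of Margulis, Sullivan and Drinfeld, see [9]. Sets of bounded size with a gap independent of the dimension were constructed for the groups $SU(d)$ in [10], and expanding pairs in symmetric groups were constructed in [11]. We need the real sphere, two matrices, and products without inverses, so we prove the required version.

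Say that a finite subset $\Sigma$ of a compact group $H$ *controls* $H$ with constant $K'$ if
$$\sup_{h\in H}\|hf-f\|\le K'\max_{s\in\Sigma}\|sf-f\|$$
for every vector $f$ of every continuous unitary representation of $H$. A spectral gap for $\Sigma\cup\Sigma^{-1}$ in $L^2(H)$ implies this property, with $K'$ depending only on the gap. Indeed, by the Peter–Weyl theorem the gap bounds the distance from $f$ to the invariant vectors.

Let $\phi=\arccos\frac35$. The number $\phi/\pi$ is irrational, because $2\cos\phi$ is not an algebraic integer. We use two known facts.

**(F1)** Every alternating group is controlled, with an absolute constant, by a set of at most $k_0$ elements, where $k_0$ is absolute (Kassabov [12, Theorem 2]).

**(F2)** A finite set of matrices with algebraic entries that generates a dense subgroup of $SO(3)$ controls $SO(3)$ with some finite constant (Bourgain and Gamburd [13]; see also [14, Theorem 1.2]). We apply this only to two rotations about different coordinate axes, both by $\phi$ or both by $2\phi$.

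Let $1\le m\le d/2$. A *matching* is a set $J$ of $m$ disjoint pairs of coordinates. Independent rotations of the corresponding planes form a torus. Let $P_J$ be the orthogonal projection in $L^2(\sigma)$ given by averaging over this torus, and let $\mathcal K$ be the mean of $P_J$ over all matchings. This is a version of the parallel Kac walk [15]. The next proof uses the coupling of squared coordinates from [16].

*Lemma 2:* If $f\in L^2_0$ is invariant under all changes of signs of coordinates, then $\|f-\mathcal Kf\|\ge\frac m{4d}\|f\|$.

*Proof:* Regard such functions as functions of the point $y=(u_1^2,\dots,u_d^2)$ of the simplex. Then $\mathcal Kf(y)=\mathbb E f(\Lambda y)$, where $\Lambda$ is the following random linear map. Choose a uniform matching, and for each of its pairs replace $(y_i,y_j)$ by $(y_i+y_j)(\cos^2\theta,\sin^2\theta)$, with independent uniform angles $\theta$. The map $\Lambda$ preserves the simplex and the sum of coordinates.

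Let $\sum z_i=0$. For a uniform pair $i\ne j$ we have $\mathbb E z_iz_j\le0$. Also $\mathbb E(\cos^4\theta+\sin^4\theta)=\frac34$. Consequently
$$\mathbb E\|\Lambda z\|^2=\|z\|^2+m\,\mathbb E\Big[\tfrac34(z_i+z_j)^2-z_i^2-z_j^2\Big]\le\Big(1-\frac m{2d}\Big)\|z\|^2 .$$

The operator $\mathcal K$ is self-adjoint and preserves the polynomials in $y$ of degree at most any given number. Hence the space of functions in question has an orthonormal basis of nonconstant polynomial eigenfunctions. If $\psi$ is one of them, with eigenvalue $\alpha$, then for all $n$ and all points $y,y'$ of the simplex
$$|\alpha|^n|\psi(y)-\psi(y')|\le\operatorname{Lip}(\psi)\Big(1-\frac m{2d}\Big)^{n/2}\|y-y'\|.$$
Therefore $|\alpha|\le(1-\frac m{2d})^{1/2}\le1-\frac m{4d}$. ∎

*Lemma 3:* There are absolute constants $n_1,K_1$ with the following property. For every $d\ge3$ there exist a permutation matrix $S$ and an orthogonal matrix $G$ with entries in $\{0,\pm1,\pm\frac35,\pm\frac45\}$ such that the matrices $G_j=S^jGS^{-j}$ satisfy
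$$\|f\|\le K_1\max_{0\le j<n_1}\|G_jf-f\|,\qquad f\in L^2_0.\tag{3}$$

*Proof:* Put $r=2k_0+4$, $b=3\cdot2^{r+2}$ and $n_1=2b$. Once $S$ and $G$ are chosen, we fix $f\in L_0^2$, write $|g|=\|gf-f\|$, and denote the maximum in (3) by $\eta$. Note that $|gh|\le|g|+|h|$ and $|g^{-1}|=|g|$.

First let $d<b$. Let $S$ shift the coordinates cyclically by one, and let $G$ rotate the plane of the first two coordinates by $\phi$. By (F2) applied to $G_j,G_{j+1}$, every rotation $g$ of a plane of two consecutive coordinates has $|g|\le C\eta$. Every element of $SO(d)$ is a product of at most $d^2$ such rotations. Averaging over $SO(d)$ gives $\|f\|\le Cd^2\eta\le Cb^2\eta$.

Now let $d\ge b$ and $m=\lfloor2d/b\rfloor$. Then $m\ge2$ and $bm/2\le d\le bm$.

*Step 1. The construction.* Let $\Sigma$ consist of the following matrices of size $3m$:

- the permutation matrices given by (F1) for $\operatorname{Alt}(3m)$;
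- the matrices $\operatorname{diag}(X,\dots,X)$ and $\operatorname{diag}(Y,\dots,Y)$, where $X,Y\in SO(3)$ are rotations by $2\phi$ about two different coordinate axes.

A matrix of the first kind is a commutator of two permutation matrices [17]. A matrix of the second kind is the commutator of the corresponding rotation by $\phi$ and a diagonal matrix of signs. So there are orthogonal matrices $g_1,\dots,g_r$ with the allowed entries such that every element of $\Sigma$ is among the commutators $[g_{2i-1},g_{2i}]$.

We pack them into one matrix by the device of B. H. and H. Neumann [18]. Number the coordinates modulo $d$, let $S$ shift them by $m$, and put
$$I_s=\{sm+1,\dots,sm+3m\},\qquad a_i=3\cdot2^i .$$
The blocks $I_{3s}$ with $|s|<2^r$ are pairwise disjoint, since $3m\cdot2^{r+1}\le d$. By translation, so are the blocks $I_{-a_1},\dots,I_{-a_r}$. Let $G$ act as $g_i$ on $I_{-a_i}$ for each $i$, and as the identity elsewhere.

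The matrix $G_{a_i}$ acts as $g_j$ on $I_{a_i-a_j}$. The differences $a_i-a_j$, $i\ne j$, are all distinct. Hence for $i\ne i'$ the only block on which both $G_{a_i}$ and $G_{a_{i'}}$ can act nontrivially is $I_0$. Their commutator is $[g_i,g_{i'}]$ on $I_0$ and the identity elsewhere. Conjugate by $S^s$ with $0\le s\le b$, and note that $a_r+b<n_1$. We find that every element $g$ of $\Sigma$, placed on any of the blocks $I_0,\dots,I_b$, satisfies $|g|\le4\eta$.

*Step 2. Permutations.* By (F1), $|g|\le C\eta$ for $g\in\operatorname{Alt}(I_s)$, $0\le s\le b$. We claim that if finite sets $U,V$ satisfy $|U\cap V|\ge|V\setminus U|+2$, then
$$\operatorname{Alt}(U\cup V)=\operatorname{Alt}(U)\operatorname{Alt}(V)\operatorname{Alt}(U).$$
Indeed, given $g\in\operatorname{Alt}(U\cup V)$, some $h\in\operatorname{Alt}(U)$ moves $g(V\setminus U)$ into $V$. Then for some $h'\in\operatorname{Alt}(V)$ the permutation $h'hg$ fixes $V\setminus U$ pointwise, and so lies in $\operatorname{Alt}(U)$.

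Apply the claim successively to $U=I_0\cup\dots\cup I_{s-1}$ and $V=I_s$, for $s=1,\dots,b$. Here $|U\cap V|\ge2m$ and $|V\setminus U|\le m$. The blocks cover all coordinates and $b$ is absolute. Hence $|g|\le C\eta$ for all $g\in\operatorname{Alt}(d)$.

*Step 3. Tori.* By (F2), $|g|\le C\eta$ whenever $g$ acts on $I_0$ as $\operatorname{diag}(Z,\dots,Z)$ with $Z\in SO(3)$ and fixes the other coordinates. In particular, this holds for the simultaneous rotation of certain $m$ coordinate planes by any angle $\theta$.

The group $\operatorname{Alt}(d)$ is $2m$-transitive, and exchanging the two coordinates of a plane reverses its rotation. So by Step 2, for every matching $J$ and every $\xi\in\{\pm1\}^m$, the rotation $g_{\theta,\xi}$ of the planes of $J$ by the angles $\xi_1\theta,\dots,\xi_m\theta$ satisfies $|g_{\theta,\xi}|\le C\eta$.

Decompose $f=\sum_{\nu\in\mathbb Z^m}f_\nu$ according to the characters of the torus of $J$, so that $f_0=P_Jf$. For uniform $\theta$ and $\xi$ we get
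$$\mathbb E|g_{\theta,\xi}|^2=2\sum_{\nu}\mathbb P\big(\langle\nu,\xi\rangle\ne0\big)\|f_\nu\|^2\ge\sum_{\nu\ne0}\|f_\nu\|^2 .$$
Thus $\|f-P_Jf\|\le C\eta$ for every $J$, and so $\|f-\mathcal Kf\|\le C\eta$.

*Step 4. Signs.* If $g$ changes signs only of coordinates covered by $J$, then $g$ fixes $P_Jf$, whence $|g|\le2\|f-P_Jf\|\le C\eta$. Any change of signs is a product of at most $b$ changes of this kind. Therefore the mean $f^*$ of $gf$ over all changes of signs satisfies $\|f-f^*\|\le C\eta$. By Lemma 2,
$$\frac1{4b}\|f^*\|\le\|f^*-\mathcal Kf^*\|\le\|f-\mathcal Kf\|+2\|f-f^*\|\le C\eta .$$
Hence $\|f\|\le C\eta$. ∎

*Proposition 2:* There is an absolute integer $n_0$ such that for every $d\ge3$ the pair $\mathcal R=\{S,GS\}$ satisfies
$$\gamma(\mathcal R^n)\le e^{-\lfloor n/n_0\rfloor},\qquad n\ge1.\tag{4}$$
Each family $\mathcal R^n$ is irreducible and has JSR equal to $1$.

*Proof:* The list $\mathcal R^{n_1}$ contains $S^{n_1}$ and $G_jS^{n_1}$ for $0\le j<n_1$. Let $f\in L_0^2$ have norm $1$, and put $f'=S^{n_1}f$. By (3) and the parallelogram law, for some $j$
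$$\|f'+G_jf'\|\le(4-K_1^{-2})^{1/2}\le2-\tfrac14K_1^{-2}.$$
Hence $\gamma(\mathcal R^{n_1})\le1-2^{-n_1-2}K_1^{-2}$, which gives (4).

If $\mathcal R^n$ had a nontrivial invariant subspace, the distance to it would be a nonconstant invariant function on the sphere. This contradicts (4). The JSR equals $1$ because the matrices are orthogonal. ∎

## IV. THE GROWTH OF POLYTOPES

Let $h_P(u)=\max_{x\in P}\langle x,u\rangle$ be the support function of a convex body $P$. We measure the size of $P$ by its radius and by the median of this function:
$$\|P\|=\max_{x\in P}\|x\|,\qquad \mu(P)=\max\big\{t:\ \sigma\{h_P\ge t\}\ge\tfrac12\big\}.$$
Both quantities are positive and homogeneous of degree one. In this section $\mathcal B$ is any finite list of orthogonal matrices.

The support function of a polytope noticeably exceeds its median on a set whose measure is bounded below independently of $N$. Mixing spreads this set over half of the sphere, and so the median increases.

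*Proposition 3:* Let $\gamma(\mathcal B)\le e^{-2d}$ and $P\in\mathcal P_N$. If a convex body $Q$ contains $BP$ for all $B\in\mathcal B$, then
$$\mu(Q)\ge\exp\big(\tfrac16N^{-2/(d-1)}\big)\,\mu(P).$$

*Proof:* Let $\omega(\theta)$ be the measure of a spherical cap of angular radius $\theta$, with $\omega(\theta)=1$ for $\theta\ge\pi$. For $\theta\le\pi/2$ we have
$$\omega(\theta)\le\tfrac12\sin^{d-1}\theta,\qquad \omega(3\theta)\le6^{d-1}\omega(\theta/2).\tag{5}$$
For the first inequality, project the cap to the equatorial ball. The density $(1-\|y\|^2)^{-1/2}$ increases with $\|y\|$, so $\omega(\theta)/\sin^{d-1}\theta$ increases to its value $\frac12$ at $\pi/2$. The second follows from $|\sin6s|\le6|\sin s|$, since $\omega(\theta)$ is proportional to $\int_0^{\theta}\sin^{d-2}s\,ds$ for $\theta\le\pi$.

Put $t=\mu(P)$. The set $\{h_P\ge t\}$ is the union of the caps $\{u:\langle v,u\rangle\ge t\}$ over the vertices $v$ with $\|v\|\ge t$. Their radii $\theta_v<\pi/2$ are given by $\cos\theta_v=t/\|v\|$.

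Discard the caps with $\sin^{d-1}\theta_v<1/(2N)$. By (5) their total measure is at most $\frac14$. The other caps cover a set of measure at least $\frac14$, and their radii satisfy
$$\theta_v^2\ge(2N)^{-2/(d-1)}\ge\tfrac12N^{-2/(d-1)}.$$
By the Vitali covering lemma, we can select disjoint caps among them whose triples cover this set. Let $V$ be the union of the selected caps after their radii are halved. By (5),
$$\sigma(V)\ge\tfrac14\,6^{1-d}\ge6^{-d}.$$
On the halved cap of a vertex $v$ we have
$$\ln\frac{h_P}{t}\ \ge\ \ln\frac{\cos(\theta_v/2)}{\cos\theta_v}=\int_{\theta_v/2}^{\theta_v}\tan s\,ds\ \ge\ \frac38\theta_v^2\ \ge\ \frac16N^{-2/(d-1)} .$$
Since $h_Q(Bu)\ge h_P(u)$, the same lower bound holds for $\ln(h_Q/t)$ on the union of the sets $BV$, $B\in\mathcal B$.

On the complement $Z$ of this union, the function $W_{\mathcal B}\mathbf 1_V$ vanishes. Therefore
$$\sigma(Z)\,\sigma(V)^2\le\|W_{\mathcal B}\mathbf 1_V-\sigma(V)\|^2\le\gamma(\mathcal B)^2\sigma(V).$$
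So $\sigma(Z)\le6^de^{-4d}<\frac12$, and the assertion follows. ∎

When $\ln N$ is much smaller than $d$, the radius gives a better estimate.

*Proposition 4:* Let $N\ge d^2$, $L\ge5$ and $\gamma(\mathcal B)\le e^{-2\ell}$. If $P$ is a convex body and $Q\in\mathcal P_N$ contains $BP$ for all $B\in\mathcal B$, then $\|Q\|\ge e^{L/20}\|P\|$.

*Proof:* Since $L>1$, we have $\ell=\ln N\ge2\ln d\ge L$. Put $t=\lceil4\ell/L\rceil$. Then $t\le5\ell/L\le\ell$, and so $t/d\le e^{1-L}\le e^{-L/2}$. For a unit vector $y$,
$$\int\langle y,u\rangle^{2t}d\sigma(u)=\frac{1\cdot3\cdots(2t-1)}{d(d+2)\cdots(d+2t-2)}\le\Big(\frac td\Big)^t\le N^{-2}.$$

Restricting homogeneous polynomials to the sphere embeds the representation of $O(d)$ on symmetric tensors of order $2t$ into $L^2(\sigma)$. By polar decomposition, there is also an isometric equivariant embedding. Hence, on these tensors, the mean of $B^{\otimes2t}$ over $\mathcal B$ differs in norm by at most $\gamma(\mathcal B)\le N^{-2}$ from the mean of $g^{\otimes 2t}$ over $O(d)$. Applying this to $x^{\otimes2t}$ and $y^{\otimes2t}$, we obtain for all unit vectors $x,y$
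$$\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\langle y,Bx\rangle^{2t}\le2N^{-2}.\tag{6}$$

Assume that $\|P\|=1$, and take a unit vector $x\in P$. For every $B$ we have $Bx\in Q$, so some vertex $v$ of $Q$ satisfies $\langle v,Bx\rangle\ge1$. Thus $\sum_v\langle v,Bx\rangle^{2t}\ge1$, where the sum is over the vertices of $Q$. Averaging over $B$ and using (6), we get $1\le2N^{-1}\|Q\|^{2t}$. Therefore
$$\ln\|Q\|\ge\frac{\ln(N/2)}{2t}\ge\frac{\ell}{4t}\ge\frac L{20}.\qquad∎$$

## V. THE ACCURACY OF POLYTOPE NORMS

*Theorem 1:* There are absolute constants $c,C>0$ such that (1) holds for all $d\ge3$, $k\ge2$ and $N\ge d^2$. The lower bound holds for $e_N(\mathcal A)$, where $\mathcal A$ is an irreducible family of at most $k$ rational orthogonal matrices that does not depend on $N$.

*Proof:* The upper bound is Proposition 1. For the lower bound, let $a=\lfloor\log_2k\rfloor\ge\frac12\ln k$ and $\mathcal A=\mathcal R^a$. Suppose that $P\in\mathcal P_N$ and $\bar AP\subset e^\varepsilon P$. Put
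$$s=\Big\lceil\frac{n_0\lceil110\,\ell\rceil}{a}\Big\rceil\le C\max\Big\{1,\frac\ell{\ln k}\Big\},\qquad\mathcal B=\mathcal R^{as},\qquad Q=e^{s\varepsilon}P.$$
Then $BP\subset Q$ for all $B\in\mathcal B$, and $\gamma(\mathcal B)\le e^{-110\ell}$ by (4).

If $L\ge5$, Proposition 4 gives $s\varepsilon\ge L/20\ge\Delta/20$. If $L<5$, then $110\,\ell>2e^4\ell>2d$, and Proposition 3 gives $s\varepsilon\ge\frac16N^{-2/(d-1)}\ge\Delta/30$. In both cases $\varepsilon\ge\Delta/(30s)$. ∎

*Corollary 1:* For $d\ge3$, with absolute implied constants,
$$E(d,2,N)\asymp\begin{cases}\dfrac{\ln(ed/\ln N)}{\ln N},& d^2\le N\le e^d,\\[3mm] \dfrac1d\,N^{-2/(d-1)},& N\ge e^d.\end{cases}$$

*Example 1:* For $d=3$ the pair $\mathcal R$ is
$$\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix},\qquad\frac15\begin{pmatrix}-4&0&3\\3&0&4\\0&5&0\end{pmatrix}.$$
Every $\varepsilon$-extremal polytope of this pair has at least $c/\varepsilon$ vertices. For $\varepsilon\le1$, no irreducible family in $\mathbb R^3$ needs more than $C/\varepsilon$.

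*Remark 1:* Polarity exchanges vertices with facets and replaces the operators by their transposes. So Theorem 1 also holds for polytopes with $N$ facets, that is, for Lyapunov functions of the form $\max_j|\langle c_j,x\rangle|$. These lower bounds limit polytope methods, not all methods of computing the JSR. For our examples the Euclidean norm is extremal.

*Remark 2:* No fixed family of plane rotations can play the role of $\mathcal R$. Let the angles be $\alpha_1,\dots,\alpha_k$. By Dirichlet's theorem, for infinitely many $q$ every $\alpha_i$ is within $\tau=\pi q^{-1-1/k}$ of a multiple of $\pi/q$. The regular $2q$-gon $P$ then satisfies $\bar AP\subset(1+\tau\tan\frac\pi{2q})P$. Hence $e_N=O(N^{-2-1/k})$ for infinitely many $N$, whereas approximating the disc gives only $N^{-2}$. We do not determine the worst fixed family in the plane.

## VI. THE NUMBER OF VERTICES IN THE ALGORITHM

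The algorithm of [1, Section VII] does not look for a single $\varepsilon$-extremal polytope. It starts from the cross-polytope $T_0=\{x:\sum|x_i|\le1\}$ and produces polytopes with
$$(1-\varepsilon)\bar AT_m\subset T_{m+1}\subset\bar AT_m .\tag{7}$$
The next theorem covers every rule for choosing $T_{m+1}$.

*Theorem 2:* Let $d\ge3$ and $0<\varepsilon\le1/(4d)$.

a) Every irreducible pair has an infinite sequence (7) in which each polytope has at most $\big(C/(d\varepsilon)\big)^{(d-1)/2}$ vertices.

b) For the pair $\mathcal R$, every sequence (7) contains a polytope $T_m$, with $m\le\varepsilon^{-1}\ln d$, that has at least $\big(c/(d\varepsilon)\big)^{(d-1)/2}$ vertices.

*Proof:* a) The number $\eta=1-(1-\varepsilon)^d$ lies in $[d\varepsilon/2,\frac14]$. Put $q=(2K/(d\varepsilon))^{(d-1)/2}$. Suppose that $m$ is a multiple of $d$ and that $T_m$ has at most $2^dq$ vertices. This is true for $m=0$.

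By (2) there is a polytope $Q$ with at most $q$ vertices such that $(1-\varepsilon)^dT_m\subset Q\subset T_m$. Define
$$T_{m+j}=\bar A^j\operatorname{Conv}\big(Q\cup(1-\varepsilon)^jT_m\big),\qquad j=1,\dots,d.$$
This formula is also valid for $j=0$. The convex hull with index $j+1$ lies between the one with index $j$ and $1-\varepsilon$ times it, so (7) holds.

Each of these polytopes has at most $2^d(1+2^d)q\le(C/(d\varepsilon))^{(d-1)/2}$ vertices. The last one is $T_{m+d}=\bar A^dQ$ and has at most $2^dq$ vertices, so the construction can be repeated.

b) Let $N$ be the largest number of vertices of $T_m$ for $m\le\varepsilon^{-1}\ln d$, and let $n=2dn_0$. Suppose that $N^{-2/(d-1)}\ge18n\varepsilon$. By (7), $\bar A^nT_m\subset e^{2n\varepsilon}T_{m+n}$. Proposition 3 with $\mathcal B=\mathcal R^n$ gives
$$\mu(T_{m+n})\ge e^{n\varepsilon}\mu(T_m),\qquad m\le\varepsilon^{-1}\ln d.$$
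Since $n\varepsilon\le\frac1{18}$, some multiple $m$ of $n$ satisfies $\frac12\ln d<m\varepsilon\le\ln d$. As $\mu(T_0)\ge d^{-1/2}$, we get $\mu(T_m)>1$. But (7) and orthogonality keep every $T_m$ inside the unit ball. This contradiction shows that
$$N>(36\,n_0d\varepsilon)^{-(d-1)/2}.\qquad∎$$

Thus for $d\ge 3$ the exponent in the bound $C_d\,\varepsilon^{-(d-1)/2}$ of [1] is optimal. For pairs and $\varepsilon\le1/(4d)$, the best constant is $C_d=d^{-d/2}e^{O(d)}$.

## VII. $p$-RADIUS

For the $p$-radius, the convex hull is replaced by the Firey sum [1], [19]. For a pair $A_0,A_1$, the body $\bar A_pZ$ is defined by $h_{\bar A_pZ}^p=h_{A_0Z}^p+h_{A_1Z}^p$. Polytopes are replaced by $p$-zonotopes. A $p$-zonotope with $N$ segments is a body $Z$ with $h_Z^p(u)=\sum_{i=1}^N|\langle v_i,u\rangle|^p$. The analogue of (7) is
$$(1-\varepsilon)\bar A_pZ_m\subset Z_{m+1}\subset\bar A_pZ_m.\tag{8}$$

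Proposition 2 reduces the question to approximation of the ball in $L^2$. There we follow the spherical harmonics argument of Bourgain, Lindenstrauss and Milman [20]; see [21] for general $p$. In this section constants may depend on $d$ and $p$.

*Theorem 3:* Let $d\ge3$ and $0<\varepsilon\le\frac12$, and let $p\ge1$ not be an even integer. If $p$-zonotopes $Z_m$ satisfy (8) for the pair $\mathcal R$, then every $Z_m$ with $m\ge n_0\ln(1/\varepsilon)$ has at least $c\,\varepsilon^{-2(d-1)/(d+2p)}$ segments.

*Proof:* Let $f_m$ be the function $h_{Z_m}^p$ divided by its mean. If $Z_m$ has $N$ segments, then
$$f_m(u)=\beta\int|\langle v,u\rangle|^p\,d\nu(v),\qquad\beta^{-1}=\int|u_1|^pd\sigma,\tag{9}$$
where $\nu$ is an even probability measure on at most $2N$ points of the sphere. In particular, $0\le f_m\le\beta$.

Write $W=W_{\mathcal R}$. By (8), the ratio $f_{m+1}/Wf_m$ lies between $(1-\varepsilon)^p$ and $(1-\varepsilon)^{-p}$. So $f_{m+1}-Wf_m$ has zero mean and norm at most $C\varepsilon$. For $m\ge n_0\ln(1/\varepsilon)$, estimate (4) gives
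$$\|f_m-1\|\le Ce^{-m/n_0}+C\varepsilon\sum_{j\ge0}e^{-j/n_0}\le C\varepsilon.$$

The transform (9) multiplies spherical harmonics of even degree $j$ by a nonzero constant times
$$(-1)^{j/2}\,\Gamma\Big(\frac{j-p}2\Big)\Big/\Gamma\Big(\frac{j+d+p}2\Big),$$
see [22]. The moduli of these numbers are comparable to $(1+j)^{-s}$, where $s=p+d/2$. Hence the Sobolev norm of $\nu-\sigma$ satisfies $\|\nu-\sigma\|_{H^{-s}}\le C\varepsilon$.

Choose $\delta=cN^{-1/(d-1)}$ so that the $\delta$-neighborhood of the support of $\nu$ has measure at most $\frac12$. Take the indicator of the complement of the $\delta/2$-neighborhood, and smooth it at scale $\delta/4$. We obtain a function $g\ge0$ that vanishes on the support of $\nu$ and has mean at least $\frac12$. Its derivatives of each fixed order $i$ are $O(\delta^{-i})$, so $\|g\|_{H^s}\le C\delta^{-s}$ by interpolation. Therefore
$$\tfrac12\le\int g\,d(\sigma-\nu)\le C\varepsilon N^{s/(d-1)},$$
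which is the required bound. ∎

*Remark 3:* For $p=1$ the bound is sharp. Siegel [23], completing work of Matoušek, proved that every zonoid $Z\subset\mathbb R^d$ admits a zonotope with $C\varepsilon^{-2(d-1)/(d+2)}$ segments between $(1-\varepsilon)Z$ and $Z$. So this many segments suffice in (8) for every irreducible pair.
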